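# The Size and Power of Degenerate Model Specification Tests Against Smooth Transition and Neural Network Alternatives

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** – A score test of functional form is degenerate at a nuisance parameter value where its asymptotic covariance matrix is singular. Such values are usually assumed away, and the test is thought to fail there. We derive what the statistic does at these values, for analytic null models and any order of degeneracy. Estimation error replaces the lost moment conditions with new, randomly chosen ones. With homoscedastic errors the chi-squared limit survives, even when the asymptotic covariance matrix is zero. Power can tend to one against alternatives that satisfy the tested moment condition exactly. With heteroscedastic errors the robust statistic can have the wrong size: we give sharp bounds for scalar weights, and the upper bound tends to one with the number of estimated parameters. The supremum test behaves better. Applied to a fitted Logistic STAR model, it is valid under heteroscedasticity of unknown form and needs no trimming.

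# 1 INTRODUCTION

## 1.1 Degenerate Tests

Consistent parametric tests of a regression model

$$y_t=f(\phi,z_{t-1})+\varepsilon_t \tag{1}$$

check whether the residuals are correlated with a weight

$$\psi(\theta,z)=w(\delta,\tilde z)F(\tau'\tilde z),\qquad \tilde z=(1,z')',\quad \theta=(\delta',\tau')'. \tag{2}$$

The choice $w=1$ gives the neural network tests of BIERENS [1990] and STINCHCOMBE and WHITE [1998]. The choice $w=\tilde z$ gives the test of HILL [2008] against Smooth Transition Autoregression (STAR). The statistic $T_n(\theta)$ is a quadratic form in the sample moment. It is called *degenerate* at $\theta$ if the asymptotic covariance matrix $V(\theta)$ of that moment is singular.

Existing theory avoids degenerate points. BIERENS [1990] and DE JONG [1996] show that they have Lebesgue measure zero. ANDREWS and PLOBERGER [1994] and HANSEN [1996] assume there are none. HILL [2008] gives conditions meant to exclude them when the null is linear. His Theorem 4 shows, for $w=1$, that the population moment vanishes at a degenerate point under every alternative. He concludes that the test is useless there.

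With a nonlinear null these points are hard to avoid. Suppose linearity is rejected, a STAR model is fitted, and the same test is used to check the fit. Then $V(\theta)=0$ when $\tau$ equals the unknown transition parameter of the null model. Any range of $\tau$ wide enough to describe the data contains this point.

We therefore ask what $T_n(\theta)$ does at a degenerate point. The population moment cannot settle the question, because the statistic is a ratio whose numerator and denominator both vanish.

## 1.2 New Results

The sample projects the weight off the tangent space of (1) at the *estimated* parameter. At a degenerate point, what remains is a small function determined by the estimation error and the curvature of the model. Studentizing removes its length and leaves its direction. Thus the statistic tests a random moment condition, chosen by the estimation error. This has four consequences.

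First, under homoscedasticity $T_n(\theta)$ is asymptotically chi-squared at *every* $\theta$. The degrees of freedom equal the rank of the estimated covariance matrix, which can exceed the rank of $V(\theta)$.

Second, under heteroscedasticity this can fail, although a robust covariance estimator is used. For scalar weights we find the largest and smallest possible asymptotic size.

Third, a degenerate test has power. We characterize the alternatives it detects. A test of a fitted Logistic STAR model with $l$ degrees of freedom detects the failure of any of $l^2$ moment conditions.

Fourth, the supremum test with simulated $p$-values is valid with the degenerate points left in. This holds at every null parameter under homoscedasticity, and at almost every one under heteroscedasticity. For Logistic STAR nulls it holds whenever no true transition parameter lies on the boundary of the search region.

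Several earlier results are related. The usual theory of quadratic forms in generalized inverses needs the sample and limit ranks to agree (ANDREWS [1987]), and here they do not. GRANT and SMITH [2019] obtain chi-squared limits for an Anderson-Rubin statistic near a first order singularity, along non-random parameter sequences. Directions chosen by estimation noise occur in non-nested tests with nearly orthogonal regressors (MICHELIS [1999]) and in singular Wald tests (DRTON and XIAO [2016]). The independence argument behind our first result is an asymptotic version of that of MILLIKEN and GRAYBILL [1970] for the normal linear model.

For likelihood ratio statistics, singular nuisance values are treated by LIU and SHAO [2003], CHO, ISHIDA and WHITE [2011], RYNKIEWICZ [2016] and EKVALL *et al.* [2026]. RYNKIEWICZ is closest to our Section 6.2: he expands a neural network around redundant hidden units, under homoscedasticity. These papers maximize over the nuisance parameter, and the limits have non-random index sets. WATANABE [2009] controls normalized analytic families by resolution of singularities, and our Lemma A.2 serves the same purpose.

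There are some limitations. The data are stationary, the limits are for a fixed data generating process, and $\phi$ is strongly identified (see HILL [2021] for weak identification). We do not claim that our bounds for vector weights are sharp, and we report no simulations.

Section 2 gives the framework and Section 3 constructs the limiting moment conditions. Sections 4 and 5 treat size and power, and Section 6 treats supremum tests. The appendices contain the assumptions and proofs.

Throughout, $|\cdot|$ is the Euclidean norm, $\Rightarrow$ is weak convergence, and $V^+$ is the Moore-Penrose inverse. The *slope* of a coefficient vector on $\tilde z$ is the part that multiplies $z$.

# 2 FRAMEWORK

## 2.1 Score Statistic

Let $z_t\in\mathbb R^d$ have support $\mathcal Z$. It may contain current and lagged $y_t$ and auxiliary variables. Let $\phi\in\Phi\subset\mathbb R^m$, $\theta\in\Theta$ and $\psi(\theta,z)\in\mathbb R^l$, with $\Phi$ and $\Theta$ compact. The general results do not use the product form (2).

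Write $\hat\phi$ for the least squares estimator, $\phi_0$ for its probability limit, $\hat\varepsilon_t$ for the residuals, and

$$\varepsilon_t=y_t-f(\phi_0,z_{t-1}),\qquad \sigma^2(z)=E[\varepsilon_t^2\mid z_{t-1}=z].$$

With $\mathfrak F_t=\sigma(y_s,z_s:s\le t)$, the null hypothesis is $H_0:E[\varepsilon_t\mid\mathfrak F_{t-1}]=0$. The errors are *homoscedastic* if $\sigma^2$ is constant.

Let $\hat g_t(\theta)$ be the residual from the sample regression of $\psi(\theta,z_{t-1})$ on the gradient $\partial f(\hat\phi,z_{t-1})$, where $\partial=\partial/\partial\phi$. Define

$$\hat s(\theta)=\frac1n\sum_{t=1}^n\hat\varepsilon_t\psi(\theta,z_{t-1}),\qquad \hat V(\theta)=\frac1n\sum_{t=1}^n\hat\varepsilon_t^2\hat g_t(\theta)\hat g_t(\theta)',$$

$$T_n(\theta)=n\,\hat s(\theta)'\hat V(\theta)^+\hat s(\theta).$$

This is the statistic of HILL [2008] whenever $\hat V(\theta)$ is invertible.

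## 2.2 Examples

In both examples $\mathcal Z$ has an interior point.

**Exponential regression:** Let $f=\exp\{\phi'\tilde z\}$ and $\psi=\exp\{\tau'\tilde z\}$. At $\tau=\phi_0$ the weight is a component of the gradient, so $V(\tau)=0$.

**LSTAR:** Let $F(x)=1/(1+e^{-x})$, $J\ge0$, and

$$f(\phi,z)=\alpha'\tilde z+\sum_{j=1}^J\beta_j'\tilde z\,F(\pi_j'\tilde z),\qquad \psi(\tau,z)=\tilde zF(\tau'\tilde z). \tag{3}$$

At $\phi_0$ we require that $\beta_j\ne0$, that $\pi_j$ has non-zero slope, and that $\pi_i\ne\pm\pi_j$ for $i\neq j$. Then $V(\tau)=0$ at $\tau=\pm\pi_j$, and at every $\tau$ with zero slope.

# 3 LIMITING MOMENT CONDITIONS

For functions $g$ and $h$ of $z_{t-1}$ write

$$A(g,h)=E[gh],\qquad \Omega(g,h)=E[\varepsilon_t^2gh],\qquad \eta(g)=E[\varepsilon_tg].$$

Let $D(\phi)$ be the span of the components of $\partial f(\phi,\cdot)$. It has dimension $m$ on a small closed ball $\Phi_0$ around $\phi_0$. Let $\Pi_\phi$ be the $A$-orthogonal projection onto $D(\phi)$, and put

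$$L(\phi,\theta)=\operatorname{span}\{(I-\Pi_\phi)\psi_i(\theta,\cdot):i\le l\},\qquad \ell(\theta)=\max_{\phi\in\Phi_0}\dim L(\phi,\theta).$$

The matrix $V(\theta)$ is the $\Omega$-Gram matrix of the functions $(I-\Pi_{\phi_0})\psi_i$. Its rank is therefore $\dim L(\phi_0,\theta)\le\ell(\theta)$. For a linear null these numbers are equal, and degeneracy only means that some weights are redundant. The new case is $\operatorname{rank}V(\theta)<\ell(\theta)$.

We say that subspaces converge if they have bases that converge in $L_2$ to a basis of the limit.

**LEMMA 1** *Let Assumptions A and B hold and fix $\theta$. For every $u\in\mathbb R^m$ outside the zero set of a non-zero polynomial, the limit*

$$L_u=\lim_{t\downarrow0,\;v\to u}L(\phi_0+tv,\theta)$$

*exists. It has dimension $\ell(\theta)$, is $A$-orthogonal to $D(\phi_0)$, and depends only on the direction of $u$. The span $\bar L$ of these spaces is finite dimensional.*

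In the exponential regression at $\tau=\phi_0$, put $\phi=\phi_0+tu$. Then

$$\psi=\exp\{\phi'\tilde z\}\left(1-tu'\tilde z+\tfrac12t^2(u'\tilde z)^2-\cdots\right).$$

The first two terms lie in $D(\phi)$, so $L_u$ is spanned by

$$(I-\Pi_{\phi_0})\left[(u'\tilde z)^2\exp\{\phi_0'\tilde z\}\right]. \tag{4}$$

Thus $\ell=1$ and $\dim\bar L=d(d+1)/2$. In the LSTAR model with bounded regressors, Appendix B shows that at $\tau=\pi_j$

$$\ell=l=d+1,\qquad \dim\bar L=(d+1)^2. \tag{5}$$

# 4 SIZE OF DEGENERATE TESTS

## 4.1 Null Limit

Let $Z$ be a zero mean Gaussian process, indexed by functions of $z$, with covariance $\Omega$. Under $H_0$ the limit of $\sqrt n(\hat\phi-\phi_0)$ is

$$U=\left(E[\partial f\,\partial f']\right)^{-1}Z(\partial f),$$

with the gradient evaluated at $\phi_0$. For a finite dimensional space $L$ and a linear functional $x$, define

$$Q_L(x)=\sup\{x(g)^2:g\in L,\ \Omega(g,g)\le1\}.$$

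This is the sum of $x(g_i)^2$ over any $\Omega$-orthonormal basis of $L$.

**THEOREM 2** *Let Assumptions A and B and $H_0$ hold, and let $\theta$ be any point of $\Theta$.*

*i. $P(\operatorname{rank}\hat V(\theta)=\ell(\theta))\to1$, and $T_n(\theta)\Rightarrow T(\theta)\equiv Q_{L_U}(Z)$.*

*ii. If the errors are homoscedastic then $T(\theta)\sim\chi^2(\ell(\theta))$, whatever the rank of $V(\theta)$.*

*Remark 1:* In (4) and (5) we have $V(\theta)=0$. Yet $\hat V(\theta)$ is invertible with probability tending to one, and under homoscedasticity the usual $\chi^2(l)$ critical value is correct.

*Remark 2:* If $\operatorname{rank}V(\theta)=\ell(\theta)$ then $L_U=L(\phi_0,\theta)$ is not random. The limit is then chi-squared for any $\sigma^2$, as in the standard theory.

## 4.2 Heteroscedasticity

Under heteroscedasticity the estimation error is correlated with the moments among which it chooses. The matrix $\hat V(\theta)$ ignores this selection. Let $N\sim N(0,1)$, and let $\chi_m$ be the square root of an independent $\chi^2(m)$ variable.

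**THEOREM 3** *Let the conditions of Theorem 2 hold, and write $\ell=\ell(\theta)$.*

*i. $T(\theta)$ lies stochastically between $\chi^2(\max\{\ell-m,0\})$ and $\chi^2(\ell+m)$.*

*ii. Suppose $\ell=1$ and $\operatorname{ess\,sup}\sigma^2/\operatorname{ess\,inf}\sigma^2\le\kappa<\infty$. Put $\bar\rho=(\kappa-1)/(\kappa+1)$. For every $c>0$,*

$$P\left((1-\bar\rho^2)N^2>c\right)\le P(T(\theta)>c)\le\max_{0\le\rho\le\bar\rho}P\left(\left(\rho\chi_m+\sqrt{1-\rho^2}\,N\right)^2>c\right).$$

*iii. For all $m\ge2$, $\kappa\geq 1$ and $c>0$, each bound in (ii) is attained by a model with iid data and a logistic neural network weight.*

*Remark 1:* For any $\kappa>1$ the upper bound tends to one as $m\to\infty$. With $\kappa=3$ and $m=16$, a nominal 5% test can reject a true null about half the time. By (i), critical values from $\chi^2(l+m)$ are always asymptotically safe.

*Remark 2:* The distortion occurs in standard models. In the exponential regression let the data be iid, $z_{t-1}\sim N(0,I_d)$, and $y_t$ conditionally Poisson. Let $\lambda$ be the slope of $\phi_0$. Appendix B gives the law of $T(\phi_0)$ and shows that

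$$T(\phi_0)\Rightarrow\left(1+2|\lambda|^2+2|\lambda|^4\right)\chi^2(1)\quad\text{as }d\to\infty\text{ with }|\lambda|\text{ fixed}. \tag{6}$$

For $|\lambda|=1$ the size of a nominal 5% test approaches 38%.

# 5 POWER OF DEGENERATE TESTS

We now drop $H_0$, so that $\phi_0$ is a pseudo-true value. If $V(\theta)=0$ then the weights lie in $D(\phi_0)$, and $E[\varepsilon_t\psi(\theta,z_{t-1})]=0$. Power is nevertheless governed by $\bar L$.

**THEOREM 4** *Under Assumptions A-C, $T_n(\theta)/n\Rightarrow Q_{L_U}(\eta)$ for every $\theta\in\Theta$, where $U$ is the limit in Assumption C. Moreover:*

*i. If $E[\varepsilon_tg(z_{t-1})]\ne0$ for some $g\in\bar L$, the limit is almost surely positive and $T_n(\theta)\xrightarrow{p}\infty$.*

*ii. Otherwise $T_n(\theta)=O_p(1)$.*

*Remark 1:* The inclusion proved in HILL [2008: Theorem 4] is correct, but it does not imply that the test lacks power.

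*Remark 2:* A non-degenerate test checks $l$ moment conditions. With one degree of freedom, the degenerate test in (4) checks $d(d+1)/2$. The degenerate LSTAR test in (5) checks $l^2$. In effect the estimation error acts as a randomly drawn nuisance parameter.

# 6 UNTRIMMED SUPREMUM TESTS

Following HANSEN [1996], let $\xi_t$ be iid $N(0,1)$ and independent of the data. Define $T_n^*(\theta)$ by replacing $\hat s(\theta)$ with $n^{-1}\sum_t\xi_t\hat\varepsilon_t\hat g_t(\theta)$. The simulated $p$-value is

$$\hat p_n=P\left(\sup_{\Theta}T_n^*(\theta)>\sup_{\Theta}T_n(\theta)\;\Big|\;\text{data}\right).$$

No points are removed from $\Theta$.

## 6.1 Analytic Models

**THEOREM 5** *Let Assumptions A and B hold, with $\ell(\theta)\ge1$ for some $\theta\in\Theta$.*

*i. Under $H_0$, $\sup_\Theta T_n(\theta)$ converges in distribution. If the errors are homoscedastic then $\hat p_n$ is asymptotically uniform on $[0,1]$.*

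*ii. There is a Lebesgue null set $\Phi^*$, which depends on the law of the data only through $\mathcal Z$, with the following property. Under $H_0$, if $\phi_0\notin\Phi^*$, then $\hat p_n$ is asymptotically uniform for any $\sigma^2$.*

*iii. If $E[\varepsilon_t\psi(\theta,z_{t-1})]\ne0$ for some $\theta\in\Theta$, then $\hat p_n\xrightarrow{p}0$.*

*Remark:* Part (ii) allows $\Theta$ to contain degenerate points for every value of $\phi_0$. The set $\Phi^*$ cannot be dropped in general, as Theorem 3 shows when $\Theta$ is a single point.

## 6.2 Smooth Transition Models

For the LSTAR model we can replace "almost every" by an explicit condition. We can also allow unbounded regressors, for which the logistic function violates Assumption B.

**THEOREM 6** *Consider (3) under Assumption A. Suppose $z_t$ has moments of all orders and $\mathcal Z$ has an interior point. Let $\Theta$ be a compact set with non-empty interior whose boundary contains none of the points $\pm\pi_j$. Then under $H_0$, $\hat p_n$ is asymptotically uniform for any $\sigma^2$. Theorem 5.iii also holds.*

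*Remark:* The STAR test can therefore be applied to the model that it delivers, without the Taylor approximation used by EITRHEIM and TERASVIRTA [1996]. The case $J=0$ shows that the logistic test of linearity needs no lower bound on $|\tau|$.

# 7 CONCLUSION

At a degenerate point of a curved null model, a score test checks moment conditions chosen by its own estimation error. Under homoscedasticity the choice is asymptotically independent of the moments, so the test keeps its size, and it has power against a class of alternatives that we describe exactly. Under heteroscedasticity the choice is correlated with the moments, and the size can be arbitrarily close to one. In Logistic STAR models the supremum test is free of this distortion.

## Appendix A: Assumptions

**Assumption A** The process $\{y_t,z_t\}$ is strictly stationary and ergodic, $E[\varepsilon_t^4]<\infty$, and $\sigma^2(z_t)>0$ a.s. The estimator $\hat\phi$ converges in probability to an interior point $\phi_0$ of $\Phi$. The matrix $E[\partial f\,\partial f']$ is non-singular at $\phi_0$.

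**Assumption B** The set $\Theta$ is semialgebraic (e.g. a box, a ball or a finite grid). There are bounded open complex neighborhoods $O_1$ of $\Phi$ and $O_2$ of $\Theta$ to which $f(\cdot,z)$ and $\psi(\cdot,z)$ extend holomorphically for every $z\in\mathcal Z$. The extensions are continuous in $z$ and bounded in modulus by a locally bounded function $M(z)$ with $E[M(z_t)^4]<\infty$.

Assumption B covers logistic functions of bounded regressors, and exponential functions of Gaussian regressors. It also covers Exponential STAR models and weights, if the scales are bounded away from zero and $E|z_t|^4<\infty$.

**Assumption C** The process $\{y_t,z_t\}$ is geometrically strong mixing, and $\varepsilon_t$ and $M(z_t)$ have moments of some order greater than four. Moreover $\sqrt n(\hat\phi-\phi_0)\Rightarrow U$, where $U$ has a Lebesgue density.

## Appendix B: Proofs of Main Results

Define the cone

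$$C(\phi)=\{a'\partial f(\phi,\cdot)+r'\psi(\theta,\cdot):a\in\mathbb R^m,\ r\in\mathbb R^l,\ \theta\in\Theta\}.$$

It contains every $L(\phi,\theta)$. By Lemmas A.1 and A.2 in Appendix C, Assumptions A and B imply two properties.

**(R)** There are a separable Hilbert space $\mathbb H$ of functions, with norm $\|\cdot\|$, and a measurable map $k:\mathcal Z\to\mathbb H$ such that $v(z)=\langle v,k(z)\rangle$ and $E\|k(z_t)\|^4<\infty$. Each $\psi_i(\theta,\cdot)$ lies in $\mathbb H$, and $\phi\mapsto f(\phi,\cdot)$ is continuously differentiable into $\mathbb H$.

**(N)** There is $K<\infty$ such that $\|v\|^2\le K\,\Omega(v,v)$ for all $\phi\in\Phi_0$ and $v\in C(\phi)$.

We identify linear functionals with elements of $\mathbb H$, and bilinear forms with operators. Since $\Omega$ has finite trace, $Z$ is a Gaussian element of $\mathbb H$. Put

$$U_n=\sqrt n(\hat\phi-\phi_0),\qquad \hat Z_n=n^{-1/2}\sum_t\hat\varepsilon_tk(z_{t-1}),\qquad Z^\perp(v)=Z(v-\Pi_{\phi_0}v).$$

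Lemma 1 and Theorems 2-4 are trivial when $\ell=\ell(\theta)=0$, so in their proofs we take $\ell\ge1$.

**Proof of Lemma 1.** Choose $\ell$ of the functions $g_i(\phi)=(I-\Pi_\phi)\psi_i$ that are independent at some $\phi\in\Phi_0$, say the first $\ell$. Their exterior product

$$\omega(\phi)=g_1(\phi)\wedge\dots\wedge g_\ell(\phi)$$

is an analytic map into the Hilbert space $\Lambda^\ell\mathbb H$, and is not identically zero. Wherever it is non-zero it represents $L(\phi,\theta)$. Let $p$ be the first non-zero homogeneous term of its Taylor series at $\phi_0$, of degree $j$. Uniformly for bounded $v$,

$$t^{-j}\omega(\phi_0+tv)=p(v)+O(t). \tag{7}$$

Let $\|p(u)\|^2\ne0$, and choose $x_1,\dots,x_\ell$ with $\langle p(u),x_1\wedge\dots\wedge x_\ell\rangle\ne0$. For $(t,v)$ near $(0,u)$ with $t>0$, the space $L(\phi_0+tv,\theta)$ has a basis dual to the $x_i$. By Cramer's rule this basis is a continuous function of the left side of (7). It therefore converges in $\mathbb H$ to a basis of a space $L_u$ represented by $p(u)$.

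Orthogonality to $D(\phi)$ passes to the limit. Since $p$ is homogeneous, $L_u$ depends only on the direction of $u$. Finally, the values of $p$ are spanned by finitely many non-zero values $p(u_i)$. Hence every $p(u)$ lies in $\Lambda^\ell(\sum_iL_{u_i})$, and every $L_u$ lies in $\sum_iL_{u_i}$. ∎

**Proof of Theorem 2.** Extend $\Omega$ to $\Lambda^\ell\mathbb H$ by Gram determinants, and let $\iota_x$ denote contraction with $x$. If $\omega\neq0$ represents $L$, then

$$Q_L(x)=\Omega(\iota_x\omega,\iota_x\omega)/\Omega(\omega,\omega), \tag{8}$$

as is seen in an $\Omega$-orthonormal basis of $L$. By Lemma A.3, $(U_n,\hat Z_n)\Rightarrow(U,Z^\perp)$. By (7),

$$\omega_n\equiv n^{j/2}\omega(\hat\phi)=p(U_n)+O_p(n^{-1/2}). \tag{9}$$

The normal vector $U$ is non-singular, so $p(U)\ne0$ a.s. Hence $\dim L(\hat\phi,\theta)=\ell$ with probability tending to one. Lemma A.3.i, (8) and the mapping theorem give the rank statement and $T_n(\theta)\Rightarrow Q_{L_U}(Z^\perp)$. Since $Z^\perp=Z$ on $L_U$, this proves (i).

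Under homoscedasticity $\Omega=\sigma^2A$. Then $Z^\perp$ is uncorrelated with $Z(\partial f)$, hence independent of $U$. Given $U$, the limit is a sum of $\ell$ independent squared standard normals. ∎

**Proof of Theorem 3.**

**Step 1:** Let $e_1,\dots,e_m$ be an $\Omega$-orthonormal basis of $D(\phi_0)$, and put $\zeta_i=Z(e_i)$. Then $\zeta\sim N(0,I_m)$, and $U$ is an invertible linear function of $\zeta$.

Let $g_1,\dots,g_\ell$ be an $\Omega$-orthonormal basis of $L_U$, and let $B$ be the $m\times\ell$ matrix $[\Omega(e_i,g_j)]$. The process $Z(g)-\sum_i\Omega(e_i,g)\zeta_i$ is independent of $\zeta$. So, given $\zeta$,

$$T(\theta)\sim\left|B'\zeta+(I-B'B)^{1/2}N_\ell\right|^2,$$

with $N_\ell\sim N(0,I_\ell)$ independent of $\zeta$. The matrix $[B',(I-B'B)^{1/2}]$ has orthonormal rows, so the right side is at most $|\zeta|^2+|N_\ell|^2$. It is at least the squared length of the projection of $N_\ell$ on $\ker B$, and $\dim\ker B\ge\ell-m$. This proves (i).

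**Step 2:** Let $s_0\le\sigma^2\le\kappa s_0$ and put $s_1=2\kappa s_0/(\kappa+1)$. Then $|\sigma^2-s_1|\le\bar\rho\sigma^2$. If $A(e,g)=0$, the Cauchy-Schwarz inequality gives Wielandt's inequality,

$$|\Omega(e,g)|=\left|E[(\sigma^2-s_1)eg]\right|\le\bar\rho\,\Omega(e,e)^{1/2}\Omega(g,g)^{1/2}.$$

For $\ell=1$ it follows that $\rho\equiv|B|\le\bar\rho$. By Lemma 1 we may take $B$ to be a function of $\zeta/|\zeta|$, which is independent of $\chi_m=|\zeta|$. Given $\zeta/|\zeta|$,

$$T(\theta)\sim\left(a\chi_m+\sqrt{1-\rho^2}\,N\right)^2,\qquad |a|\le\rho.$$

The tail probability increases with $|a|$. The cases $a=0$ and $|a|=\rho$ give (ii).

**Step 3:** Fix $\rho\le\bar\rho$. Let $z=(x,s)$, where $x$ is uniform on $[0,1]$ and $s$ is an independent symmetric sign. Let $\varepsilon$ be conditionally $N(0,1+\rho s)$, so the variance ratio is at most $\kappa$. Take $\psi=F(x)$ with $F$ logistic.

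Let $e=(e_1,\dots,e_m)'$ be continuous $A$-orthonormal functions of $x$, with $e_1$ proportional to $F(x)$. For a non-zero $m\times m$ matrix $G$ put $\phi_0=0$ and

$$f(\phi,z)=\phi'e(x)+s\int_0^{\phi_1}(r,\phi_2,\dots,\phi_m)\,Ge(x)\,dr.$$

Since $E[f(\phi,z)^2]\ge|\phi|^2$, least squares on a compact ball is consistent. Assumptions A and B hold.

Now $\partial f/\partial\phi_1=e_1+s\phi'Ge$, so $(I-\Pi_\phi)e_1=-(I-\Pi_\phi)s\phi'Ge$. Therefore $L_u$ is spanned by $s\,u'Ge$. Also $U=\zeta=Z(e)$ and $Z(se)=\rho\zeta+\sqrt{1-\rho^2}N_m$, with $N_m\sim N(0,I_m)$ independent of $\zeta$. Hence

$$T(\theta)\sim\left(\rho\,\zeta'G\zeta/|G'\zeta|+\sqrt{1-\rho^2}\,N\right)^2.$$

The choice $G=I$, with the maximizing $\rho$, attains the upper bound. An antisymmetric $G$ with $\rho=\bar\rho$ attains the lower bound. ∎

**Proof of (6).** Write $f_0=\exp\{\phi_0'\tilde z\}=\sigma^2$. Weighting the law of $z$ by $f_0^2$ gives a multiple of $N(2\lambda,I)$. Weighting by $\sigma^2f_0^2$ gives a multiple of $N(3\lambda,I)$.

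Put $x=z-3\lambda$. After rescaling $\Omega$, which does not affect $T$, the variables $\zeta_0=Z(f_0)$ and $\zeta=Z(xf_0)$ are independent and standard normal. The slope of $U$ is proportional to $Z((z-2\lambda)f_0)=\zeta+\lambda\zeta_0$. Let $v$ be the unit vector in this direction, and $b=v'\lambda$. By (4), $L_U$ is spanned by

$$\left[(v'(z-2\lambda))^2-1\right]f_0=\left[(v'x)^2-1+2b\,v'x+b^2\right]f_0.$$

Orthogonality of the Hermite polynomials gives

$$T(\phi_0)\sim\frac{\left(\sqrt2N+2b\,v'\zeta+b^2\zeta_0\right)^2}{2+4b^2+b^4},$$

with $N$ independent of $(\zeta_0,\zeta)$. As $d\to\infty$ we have $b\xrightarrow{p}0$ and $b\,v'\zeta=\lambda'\zeta+|\lambda|^2\zeta_0+o_p(1)$. This yields (6). ∎

**Proof of Theorem 4.** Hilbert space valued variables $X,Y$ with mixing coefficient $\alpha$ satisfy

$$|E\langle X,Y\rangle-\langle EX,EY\rangle|\le15\,\alpha^{1-2/q}\left(E\|X\|^qE\|Y\|^q\right)^{1/q},\qquad q>2$$

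(DEHLING and PHILIPP [1982]). By Assumption C, therefore, $n^{-1/2}\sum_t\varepsilon_tk(z_{t-1})=\sqrt n\,\eta+O_p(1)$. By (13) below, $\hat Z_n=\sqrt n\,\eta+O_p(1)$ as well.

Equation (9) still holds, and $p(U)\ne0$ a.s. Hence $\Omega(\omega_n,\omega_n)$ has an a.s. positive limit in distribution, and

$$\iota_{\hat Z_n}\omega_n=\sqrt n\,\iota_\eta p(U_n)+O_p(1).$$

With (8) and Lemma A.3.i this gives the limit of $T_n(\theta)/n$. When $p(u)\neq0$, we have $\iota_\eta p(u)=0$ exactly when $\eta$ vanishes on $L_u$. In case (i) the polynomial $\iota_\eta p$ is thus not identically zero, so $\iota_\eta p(U)\ne0$ a.s. In case (ii) it is identically zero, so $T_n(\theta)=O_p(1)$. ∎

**Proof of Theorem 5.** Put $Q_\phi(x)=\sup_\Theta Q_{L(\phi,\theta)}(x)$. By (N), $Q_\phi^{1/2}$ is a seminorm on $\mathbb H$, bounded by $K^{1/2}\|\cdot\|$ for all $\phi\in\Phi_0$.

**Step 1:** For fixed $x$,

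$$Q_\phi(x)=\sup\{(r'a(\phi,\theta))^2:\theta\in\Theta,\ r'W(\phi,\theta)r\le1\},$$

where the vector $a$ and matrix $W$ are analytic near $\Phi_0\times\Theta$. So $\phi\mapsto Q_\phi(x)$ is bounded and definable in the sense of Lemma A.4. Apply that lemma for $x$ in a countable dense set, and use the uniform bound on the seminorms. For almost every $u$ we obtain a squared continuous seminorm $Q^u$ such that

$$Q_{\phi_0+t_nu_n}(x_n)\to Q^u(x)\quad\text{whenever }t_n\downarrow0,\ u_n\to u,\ x_n\to x. \tag{10}$$

Lemma A.3 and the extended mapping theorem give $\sup_\Theta T_n(\theta)\Rightarrow Q^U(Z^\perp)$.

**Step 2:** For $u$ as in (10), we show that the distribution function $G_u$ of $Q^u(Z^\perp)$ is continuous. Take $\theta$ with $\ell(\theta)\geq1$. Then $L(\phi,\theta)\neq\{0\}$ for a dense set of $\phi$. So we can choose $\phi_n=\phi_0+t_nu_n$ as in (10), and $g_n\in L(\phi_n,\theta)$ with $\Omega(g_n,g_n)=1$.

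By (N), $\Pi_{\phi_0}g_n=(\Pi_{\phi_0}-\Pi_{\phi_n})g_n\to0$, so the variance of $Z^\perp(g_n)$ tends to one. Since $Q_{\phi_n}(Z^\perp)\ge Z^\perp(g_n)^2$, we get $G_u(0)=0$.

A centered Gaussian law on $\mathbb H$ is log-concave and charges every ball around zero (BOGACHEV [1998]). Hence $c\mapsto G_u(c^2)$ is positive and log-concave on $(0,\infty)$, and so continuous there.

**Step 3:** Let $\nu_n$ and $\epsilon_n$ be as in Lemma A.3. With probability tending to one, $\hat p_n$ lies between the two numbers

$$\nu_n\left\{x:(1\pm\epsilon_n)Q_{\hat\phi}(x)>(1\mp\epsilon_n)Q_{\hat\phi}(\hat Z_n)\right\}.$$

Apply the extended mapping theorem to $(U_n,\hat Z_n,\nu_n,\epsilon_n)$, using (10) and Step 2. This gives

$$\hat p_n\Rightarrow1-G_U\left(Q^U(Z^\perp)\right).$$

The limit is uniform if $U$ and $Z^\perp$ are independent, which proves (i). It is also uniform if $Q^u$ does not depend on $u$.

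**Step 4:** Fix an orthonormal basis $\{e_i\}$ of $\mathbb H$ and put $\|v\|_w^2=\sum_i2^{-i}\langle v,e_i\rangle^2$. This norm metrizes the weak topology of the unit ball, which is compact. Let $C_1(\phi)$ be the intersection of $C(\phi)$ with the unit ball.

For fixed $v$, the $\|\cdot\|_w$-distance from $v$ to $C_1(\phi)$ is definable on each closed ball in $\Phi$. It is therefore continuous at almost every interior point of $\Phi$. Let $\Phi^*$ be the union of the exceptional sets over a countable dense set of $v$ in the unit ball. By Lemma A.1, it depends on the law of the data only through $\mathcal Z$.

Let $\phi_0\notin\Phi^*$. The distances are 1-Lipschitz in $v$ on a compact space, so they converge uniformly as $\phi\to\phi_0$. That is,

$$C_1(\phi)\to C_1(\phi_0)\quad\text{in the Hausdorff distance of }\|\cdot\|_w. \tag{11}$$

**Step 5:** We show that (11) implies $Q_\phi(x)\to Q_{\phi_0}(x)$. On $L=L(\phi,\theta)$ the function $2x(g)-\Omega(g,g)$ has maximum $Q_L(x)$. The maximizer has $\Omega(g,g)=Q_L(x)\le K\|x\|^2$, so $\|g\|\le K\|x\|$. Therefore

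$$Q_\phi(x)=\sup\{2x(g)-\Omega(g,g):g=K\|x\|(I-\Pi_\phi)v,\ v\in C_1(\phi)\}.$$

Because $\Omega$ is a compact operator, the objective is uniformly continuous in $(\phi,v)$ on the product of $\Phi_0$ and the weakly compact ball. The convergence now follows from (11). Thus $Q^u=Q_{\phi_0}$ for every $u$, and Step 3 proves (ii).

**Step 6:** In case (iii), $\hat s(\theta)$ has a non-zero limit and $\hat V(\theta)=O_p(1)$. So $T_n(\theta)\ge n|\hat s(\theta)|^2/\lambda_{\max}(\hat V(\theta))\xrightarrow{p}\infty$. By Lemma A.3 and (N), $\sup_\Theta T_n^*(\theta)=O_p(1)$. Hence $\hat p_n\xrightarrow{p}0$. ∎

**Proof of Theorem 6.** Let $\mathbb H$ be the space of functions on $\mathbb R^d$ with

$$\|v\|^2=\sum_{|\alpha|\le d}\int|\partial_z^\alpha v|^2(1+|z|)^{-2(d+6)}dz<\infty.$$

Sobolev's inequality on unit balls bounds $|v(z)|$ by a constant times $(1+|z|)^{d+6}\|v\|$. All derivatives of $F$ are bounded, so $\tau\mapsto\tilde z_iF(\tau'\tilde z)$ is four times continuously differentiable into $\mathbb H$. Thus (R) holds. The space $D(\phi)$ is spanned by the components of

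$$\tilde z,\qquad \tilde zF(\pi_j'\tilde z),\qquad (\beta_j'\tilde z)\,\tilde zF'(\pi_j'\tilde z),\qquad j\le J.$$

*Claim.* Let $\phi_n\to\phi_0$, $\bar\phi_n\to\phi_0$ and $v_n\in C_1(\phi_n)$. Along a subsequence, $v_n$ converges in $\mathbb H$ to a real analytic function $v$, and there are $\bar v_n\in C(\bar\phi_n)$ with $\bar v_n\to v$.

The claim implies the theorem. If (N) failed on every ball around $\phi_0$, the claim would give an analytic $v$ of norm one that vanishes on $\mathcal Z$, which is impossible. Taking either sequence constant gives (11). By Lemma A.5, some $\tau\in\Theta$ has $L(\phi,\tau)\ne\{0\}$ for all $\phi$ near $\phi_0$. Step 5 above now gives (10) for every $u$, and Steps 2, 3 and 6 apply unchanged.

To prove the claim, write $v_n$ as an element of $D(\phi_n)$ plus $(r_n'\tilde z)F(\tau_n'\tilde z)$. Pass to a subsequence with $\tau_n\to\tau$. In each case below we show that

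$$v_n=a_n'b_n+o(|a_n|),$$

where the list $b_n$ consists of $\partial f(\phi_n,\cdot)$ and finitely many further functions, and converges to a linearly independent list of analytic functions. It follows that $a_n$ is bounded, so a subsequence converges.

To construct $\bar v_n$ it then suffices to find $(\bar r_n,\bar\tau_n)$ whose weight has the same further coefficients, up to $o(1)$, modulo $D(\bar\phi_n)$. The coefficients on $\partial f(\bar\phi_n,\cdot)$ can be chosen freely.

**Case 1:** *$\tau$ has non-zero slope and differs from every $\pm\pi_j$.* The further functions are the components of $\tilde zF(\tau_n'\tilde z)$. Lemma A.5 gives independence. Take $(\bar r_n,\bar\tau_n)=(r_n,\tau_n)$.

**Case 2:** *$\tau$ has zero slope.* Write $\tau_n'\tilde z=c+\gamma'z$ and $r_n'\tilde z=r_0+r_1'z$, so that $\gamma\to0$. Expanding $F$ at $c$ to third order gives a polynomial in $z$ of degree at most four, plus $O(|r_n||\gamma|^4)$. Its affine part lies in every $D(\phi)$. The further functions are the monomials of degree two to four, and Lemma A.5 gives independence.

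With derivatives evaluated at $c$, the quadratic and cubic parts are

$$(\gamma'z)\left(F'r_1+\tfrac12F''r_0\gamma\right)'z,\qquad(\gamma'z)^2\left(\tfrac12F''r_1+\tfrac16F'''r_0\gamma\right)'z.$$

The two vectors in brackets are a linear transform of $(r_1,r_0\gamma)$. For the logistic function its determinant is

$$\tfrac16F'F'''-\tfrac14(F'')^2=-\tfrac1{12}(F')^2\ne0.$$

So $|a_n|$ is at least a constant times $|\gamma|^2(|r_1|+|r_0||\gamma|)\ge|r_n||\gamma|^3$, and the remainder is $o(|a_n|)$. Again take $(\bar r_n,\bar\tau_n)=(r_n,\tau_n)$.

**Case 3:** *$\tau=\pm\pi_j$.* Since $F(-x)=1-F(x)$, replacing $\Theta$ by $\Theta\cup-\Theta$ does not change $C(\phi)$. We may thus assume that $\tau=\pi_j$ is an interior point of $\Theta$.

Let $\beta_{jn},\pi_{jn}$ be the components of $\phi_n$, and put $h_n=\tau_n-\pi_{jn}\to0$. Decompose

$$r_n=r_n^\circ+\mu_n\beta_{jn},\qquad h_n=h_n^\circ+\lambda_n\beta_{jn},\qquad r_n^\circ,h_n^\circ\perp\beta_j.$$

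By Taylor's theorem, modulo $D(\phi_n)$ the weight equals

$$(r_n^{\circ\prime}\tilde z)(h_n^{\circ\prime}\tilde z)F'(\pi_{jn}'\tilde z)+\tfrac12(r_n'\tilde z)(h_n'\tilde z)^2F''(\pi_{jn}'\tilde z)+O(|r_n||h_n|^3). \tag{12}$$

There are two groups of further functions. The first is $F'(\pi_{jn}'\tilde z)$ times a basis of the quadratic forms in $\{x'\tilde z:x\perp\beta_j\}$. The second is $F''(\pi_{jn}'\tilde z)$ times a basis of the cubic forms in $\tilde z$. No non-zero quadratic form of this kind is divisible by $\beta_j'\tilde z$, so Lemma A.5 gives independence. The cubic term shows that $|a_n|$ is at least a constant times $|r_n||h_n|^2$. Hence the remainder is $o(|a_n|)$.

Define $\bar r_n$ and $\bar h_n$ by replacing $\beta_{jn}$ with $\bar\beta_{jn}$ in the decomposition. Put $\bar\tau_n=\bar\pi_{jn}+\bar h_n$, which is eventually in $\Theta$. The quadratic coefficient in (12) is unchanged, and the cubic coefficient changes by $o(|r_n||h_n|^2)=o(1)$. ∎

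**Proof of (5).** Take $\tau=\pi_j$ and $\phi=\phi_0+tu$ in (12). Let $v$ be the $\pi_j$-block of $u$, and $v^\circ$ its component orthogonal to $\beta_j$. Then $h=-tv$. Divide (12) by $t$ when $r\perp\beta_j$, and by $t^2$ when $r$ is the $\beta_j$-block of $\phi$. If $v^\circ\ne0$, we find that $L_u$ is spanned modulo $D(\phi_0)$ by

$$(r'\tilde z)(v^{\circ\prime}\tilde z)F'(\pi_j'\tilde z)\quad(r\perp\beta_j),\qquad(\beta_j'\tilde z)(v'\tilde z)^2F''(\pi_j'\tilde z).$$

These span $d+1$ dimensions. As $v$ varies they span $d(d+1)/2+(d+1)(d+2)/2=(d+1)^2$ dimensions. ∎

## Appendix C: Supporting Lemmata

**LEMMA A.1** *Under Assumptions A and B, (R) holds with a space $\mathbb H$ that depends on the law of the data only through $\mathcal Z$. The maps $\phi\mapsto f(\phi,\cdot)$ and $\theta\mapsto\psi_i(\theta,\cdot)$ are real analytic into $\mathbb H$, and $\Omega(v,v)>0$ for every $v\ne0$.*

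**LEMMA A.2** *Let $G$ be a real analytic map from an open subset of a Euclidean space into a Hilbert space. Let $\Omega$ be a bounded symmetric form with $\Omega(v,v)>0$ for $v\neq0$. On every compact subset of the domain, $\|G\|^2\le K\,\Omega(G,G)$ for some $K<\infty$. In particular, Assumptions A and B imply (N).*

Let $\hat\Pi$ be the sample least squares projection onto $D(\hat\phi)$, and define

$$\hat Z_n^*(v)=n^{-1/2}\sum_t\xi_t\hat\varepsilon_t\,(v-\hat\Pi v)(z_{t-1}).$$

**LEMMA A.3** *Let Assumption A, (R) and (N) hold.*

*i. There are functions of the data $\epsilon_n\xrightarrow{p}0$ such that, with probability tending to one, for all $\theta\in\Theta$ and $L=L(\hat\phi,\theta)$,*

$$\operatorname{rank}\hat V(\theta)=\dim L,\qquad|T_n(\theta)-Q_L(\hat Z_n)|\le\epsilon_nQ_L(\hat Z_n).$$

*The same inequality holds for $T_n^*$ and $\hat Z_n^*$.*

*ii. The conditional law $\nu_n$ of $\hat Z_n^*$ converges weakly, in probability, to the law of $Z^\perp$.*

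*iii. Under $H_0$, $(U_n,\hat Z_n)\Rightarrow(U,Z^\perp)$ in $\mathbb R^m\times\mathbb H$.*

Call a set or function *definable* if it is globally subanalytic. The class contains semialgebraic sets, and restrictions of analytic functions to compact semialgebraic subsets of their domains. It is closed under first order definitions, including suprema, and is o-minimal (VAN DEN DRIES [1986]). We use the following facts (VAN DEN DRIES [1998: Chapters 3-4]).

- A definable subset of $\mathbb R^m$ of dimension less than $m$ is Lebesgue null.
- A definable function on an open subset of $\mathbb R^m$ is continuous outside such a set.
- A non-empty definable set $X$ satisfies $\dim(\bar X\setminus X)<\dim X$.
- If a definable $X\subset\mathbb R^m\times\mathbb R$ has dimension at most $m$, then almost all of its fibers over $\mathbb R^m$ are finite.

**LEMMA A.4** *If $q:\Phi_0\to\mathbb R$ is bounded and definable, then $\lim_{t\downarrow0,\,v\to u}q(\phi_0+tv)$ exists for almost every $u\in\mathbb R^m$.*

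**LEMMA A.5** *Let $F$ be logistic. Let $\pi_1,\dots,\pi_J$ have non-zero slopes, with $\pi_i\ne\pm\pi_j$ for $i\ne j$. If finitely many polynomials satisfy $P_0(z)+\sum_{j}\sum_{k\geq0}P_{jk}(z)F^{(k)}(\pi_j'\tilde z)=0$ on an open set, then they all vanish.*

**Proof of Lemma A.1.** Consider the $(1+l)$-tuples of square integrable holomorphic functions, the first on $O_1$ and the others on $O_2$, as a real Hilbert space. Put $k(z)=(f(\cdot,z),\psi(\cdot,z))$. Its norm is at most a constant times $M(z)$, and it is continuous in $z$ by dominated convergence.

Let $\mathbb H$ be the closed span of $k(\mathcal Z)$. Identify $v\in\mathbb H$ with the continuous function $\langle v,k(\cdot)\rangle$. If $\Omega(v,v)=0$, this function vanishes on the support $\mathcal Z$, so $v=0$.

The real part of the value of the first component at $\phi$ is a bounded linear functional. By Cauchy's estimates it is locally a norm convergent power series in $\phi$. Its representer in $\mathbb H$ is the function $f(\phi,\cdot)$, which is therefore analytic in $\phi$. The same argument applies to $\psi_i$. ∎

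**Proof of Lemma A.2.** Suppose the bound fails. Then there are $x_n\to x_0$ with $G(x_n)\neq0$ such that

$$v_n=G(x_n)/\Omega(G(x_n),G(x_n))^{1/2}$$

is unbounded. The germs of real analytic functions at $x_0$ form a Noetherian local ring, with maximal ideal $\mathfrak m$. Let $\mathcal I$ be the ideal generated by all germs $\Omega(h,G(\cdot))$. Finitely many of them generate it, say those of $h_1,\dots,h_q$.

The operator $\Omega$ is self-adjoint and injective, so it has dense range. Fix $v$ and $k$. The Taylor polynomial of $\langle v,G(\cdot)\rangle$ of degree less than $k$ is then a limit of Taylor polynomials of elements of $\mathcal I$. These form a finite dimensional vector space, which is closed. Hence $\langle v,G(\cdot)\rangle\in\mathcal I+\mathfrak m^k$ for every $k$.

Krull's intersection theorem states that $\bigcap_k(\mathcal I+\mathfrak m^k)=\mathcal I$. So $\langle v,G\rangle=\sum_ic_i\,\Omega(h_i,G)$ near $x_0$, with analytic $c_i$. By the Cauchy-Schwarz inequality, $\langle v,v_n\rangle$ is bounded. Since $v$ is arbitrary, the uniform boundedness principle shows that $v_n$ is bounded, a contradiction.

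For (N), take $G=a'\partial f(\phi,\cdot)+r'\psi(\theta,\cdot)$ on the compact set where $\phi\in\Phi_0$, $\theta\in\Theta$ and $|a|^2+|r|^2=1$. ∎

**Proof of Lemma A.3.** Write $k_t=k(z_{t-1})$ and

$$A_n=n^{-1}\sum_tk_t\otimes k_t,\qquad\Omega_n=n^{-1}\sum_t\hat\varepsilon_t^2\,k_t\otimes k_t.$$

We have $|\hat\varepsilon_t-\varepsilon_t|\le\|f(\hat\phi,\cdot)-f(\phi_0,\cdot)\|\,\|k_t\|$. The fourth moments and the ergodic theorem in separable Banach spaces then give $A_n\xrightarrow{p}A$ and $\Omega_n\xrightarrow{p}\Omega$ in trace norm. Consequently $\hat\Pi$ and $\Pi_{\hat\phi}$ both converge in probability to $\Pi_{\phi_0}$ in operator norm.

*i.* Given $r$ and $\theta$, put $g=(I-\Pi_{\hat\phi})r'\psi$ and $\hat g=(I-\hat\Pi)r'\psi$. The two projections have the same range, so

$$\hat g=g-(\hat\Pi-\Pi_{\hat\phi})g.$$

Therefore, uniformly in $(r,\theta)$,

$$r'\hat V(\theta)r=\Omega_n(\hat g,\hat g)=\Omega(g,g)+o_p(1)\|g\|^2=(1+o_p(1))\,\Omega(g,g),$$

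where the last step uses (N). This gives the rank.

With probability tending to one the first order condition holds, so $\hat Z_n$ vanishes on $D(\hat\phi)$. Then $\sqrt n\,r'\hat s=\hat Z_n(g)$, and $\hat s=n^{-1}\sum_t\hat\varepsilon_t\hat g_t$ lies in the range of $\hat V$. Hence $T_n=\sup\{n(r'\hat s)^2:r'\hat Vr\le1\}$, and the inequality follows. The argument for $T_n^*$ is the same, because $(I-\hat\Pi)g=\hat g$.

*ii.* Given the data, $\hat Z_n^*$ is centered Gaussian with covariance $(I-\hat\Pi)^*\Omega_n(I-\hat\Pi)$. This converges in trace norm to the covariance of $Z^\perp$. For centered Gaussian laws, trace norm convergence of covariances implies weak convergence (BOGACHEV [1998]).

*iii.* Let $Z_n=n^{-1/2}\sum_t\varepsilon_tk_t$. Its finite dimensional projections converge, by the central limit theorem for stationary ergodic martingale differences. For any orthogonal projection $P$,

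$$E\|(I-P)Z_n\|^2=E\|(I-P)\varepsilon_tk_t\|^2,$$

which is arbitrarily small for a suitable $P$ of finite rank. Thus $Z_n\Rightarrow Z$. Under either hypothesis,

$$\hat Z_n=Z_n-A_n\sqrt n\left(f(\hat\phi,\cdot)-f(\phi_0,\cdot)\right)=Z_n-A\left(U_n'\partial f(\phi_0,\cdot)\right)+o_p(|U_n|). \tag{13}$$

Substituting into $\hat Z_n(\partial f(\hat\phi,\cdot))=0$ gives $U_n=(E[\partial f\,\partial f'])^{-1}Z_n(\partial f)+o_p(1)$. Then (13) gives $\hat Z_n=(I-\Pi_{\phi_0})^*Z_n+o_p(1)$, and the joint limit follows. ∎

**Proof of Lemma A.4.** Put $h(t,v)=q(\phi_0+tv)$, for $t>0$ and $\phi_0+tv$ interior to $\Phi_0$. Its set of discontinuities has dimension at most $m$. So the closure of that set meets $\{t=0\}$ in a set of dimension less than $m$.

The graph of $h$ has dimension $m+1$, so its closure meets $\{t=0\}$ in a set of dimension at most $m$. The fiber of this set over $u$ is the set of limit values of $h$ at $(0,u)$.

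Thus, for almost every $u$, $h$ is continuous on a half-ball around $(0,u)$ and has finitely many limit values there. These values form a nested intersection of compact intervals, so there is exactly one. ∎

**Proof of Lemma A.5.** We compare poles, as in FEFFERMAN [1994]. Suppose some $P_{jk}\ne0$, and discard each $j$ for which all $P_{jk}$ vanish. Restrict the identity to a generic line through the open set, with parameter $s$. Non-zero polynomials stay non-zero. Also $\pi_j'\tilde z=c_j+\gamma_js$, with $\gamma_j\ne0$ and the pairs $(c_j,\gamma_j)$ distinct up to sign. The identity extends meromorphically to complex $s$.

The function $F^{(k)}(c_j+\gamma_js)$ has poles of order exactly $k+1$ at $s=(-c_j+\mathrm i\pi\nu)/\gamma_j$, for odd $\nu$. Choose $j$ with $|\gamma_j|$ largest. Such a pole is shared with another index $i$ only if $c_i/\gamma_i=c_j/\gamma_j$ and $\nu\gamma_i/\gamma_j$ is an integer. The first condition forces $|\gamma_i|<|\gamma_j|$, and then the second holds for at most one prime $\nu$.

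So for a large prime $\nu$ the pole is not shared, and it is not a zero of the non-zero $P_{jk}$ with largest $k$. It cannot cancel, which is a contradiction. Hence all $P_{jk}$ vanish, and so does $P_0$. ∎
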